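# A SECOND TERM IN THE LIMIT THEOREM FOR KOLMOGOROV'S STATISTIC OF A REGULAR MULTIVARIATE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and preliminaries.** Take $n$ independent observations $X_1,\dots,X_n$ from a distribution function (d.f.) $F$ on $R^m$, write $S_n$ for their empiric d.f., and put $D_n=\sup_x|S_n(x)-F(x)|$. The d.f. of $n^{1/2}D_n$ tends to a limit $H$. We are concerned with the difference between the two.

For $m=1$ and continuous $F$ this difference is well understood. Chung [7] estimated it, and expansions were given by Smirnov [16] for one-sided deviations and by Chan and Korolyuk for $D_n$ (see [13]). Their first two terms can be written

$$P\{n^{1/2}D_n\le r\}=H\Big(r+\frac1{6n^{1/2}}\Big)+O(n^{-1}).\tag{1.1}$$

For $m>1$ the existence of $H$ is due to Kiefer and Wolfowitz [10]. It depends on $F$, and in general no formula for it is known. Kiefer [9] proved that

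$$P\{n^{1/2}D_n\ge r\}\le c(\varepsilon,m)e^{-(2-\varepsilon)r^2},\tag{1.2}$$

which gave him a law of the iterated logarithm without an error estimate like Chung's. Adler and Brown [1] sharpened the tail bound.

Error estimates came later, from couplings with a Gaussian process. Tusnády [18] has the rate $n^{-1/2}\log^2n$ for the uniform distribution on the square, and Borisov [4] and Massart [12] have slower rates for general $m$. No such coupling can reach $O(n^{-1/2})$, since a logarithm is unavoidable even when $m=1$ [11]. Recently Chernozhukov, Chetverikov, Kato and Koike [6] obtained the rate $n^{-1/2}$, up to logarithms, in the high-dimensional central limit theorem for rectangles with unrestricted correlations; this can be applied to $D_n$ on a grid. As far as we know, neither the exact rate nor a second term has been found, even for the uniform distribution on the square.

We find both, in every dimension, for the following class. Call $F$ *regular* if its marginal d.f.'s are continuous and if, once they have been transformed to be uniform, $F$ has a locally Lipschitz density $f$ in the interior of the unit cube $I^m$ such that, for some $A\ge1$ and all $j$,

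$$f(x)\ge A^{-1}d(x)^A,\qquad |\partial_j\log f(x)|\le \frac{A\log(1/d(x))}{[x_j(1-x_j)]^{A}},\tag{1.3}$$

where $d(x)=\min_jx_j(1-x_j)$.

Distributions with independent continuous components are regular, as are those with a positive Lipschitz density on a closed rectangle. So is every nonsingular normal distribution. In that case $\log f$ is a quadratic polynomial in the normal quantiles $z_j$ of the $x_j$, and we have $z_j^2\le2\log(1/d(x))$ and $dz_j/dx_j\le C/[x_j(1-x_j)]$.

THEOREM 1. *Let $F$ be a regular d.f. on $R^m$. Then $H$ has bounded derivatives of all orders, and there is a $c=c(m,A)>0$ such that, uniformly in $r$,*

$$P\{n^{1/2}D_n\le r\}=H\Big(r+\frac m{6n^{1/2}}\Big)+O(n^{-1/2-c}).\tag{1.4}$$

Thus, although $H$ depends on $F$, the correction is the same shift for all regular $F$. Subtracting $m/(6n^{1/2})$ from an asymptotic critical value removes the term of order $n^{-1/2}$ from the level of the test. The exact rate follows, and so does a second term for the mean.

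THEOREM 2. *For regular $F$,*

$$\lim_{n\to\infty}n^{1/2}\sup_r|P\{n^{1/2}D_n\le r\}-H(r)|=\frac m6\max_rH'(r),$$

$$ED_n=n^{-1/2}\int r\,dH(r)-\frac m{6n}+o(n^{-1}).$$

The first statement is Taylor's formula applied to (1.4). For the second, integrate (1.4) over $|r|\le\log n$ and use (1.2) for the remaining $r$. When $F$ is uniform on $I^m$, $ED_n$ is the expected star discrepancy of $n$ random points.

Some hypothesis is needed: if $F$ is uniform on the diagonal of $I^m$, then (1.1) holds for every $m$. We keep $m$ fixed, do not compute $c$, and treat only the two-sided statistic.

The proof has three parts. First, we restrict $x$ to a random grid whose mesh is only slightly larger than $1/n$. On this grid there is no term of order $n^{-1/2}$, because the effects of skewness on positive and negative deviations cancel. Second, we compute what is lost by the restriction. Near its maximum the process is a sum of $m$ one-parameter processes, and each loses $1/(6n^{1/2})$ less in the empiric case than in the Gaussian case. Third, we estimate characteristic functions in order to pass from smooth test functions to d.f.'s.

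Several of the devices are borrowed. Lindeberg's method is combined with a smoothed maximum as in [5]. Log-concavity of smoothed exponential weights is also used by Su and Zhao [17]. The regrouping of Wiener–Hopf factors in Lemma 2 is that of Albrecher and Ivanovs [2], and the constant $1/6$ is of the kind found in Siegmund's corrected diffusion approximations [15]. Shifts which are constant near the maximum, as in Lemma 8, were used by Florit and Nualart [8] to show that the maximum of the Brownian sheet has a smooth density.

Throughout, $n$ is large, $L=\log n$, and $|\cdot|$ is the maximum norm. We write $a\lesssim b$, or $a=O^*(b)$, if $|a|\le CL^Cb$. A quantity is *negligible*, or $O(n^{-\infty})$, if it is $O(n^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The variables whose means we take have second moments bounded by a power of $n$, so such complements are dropped without comment. Constants may depend on $m$, $A$ and any exponents that have been fixed. However, *a $C$ which is an exponent of anything other than $L$ depends only on $m$ and $A$.*

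We need two preliminary results. For the first, let $U$ be a set with at most $n^C$ elements. Let $\xi,\xi_1,\xi_2,\dots$ be independent, identically distributed vectors in $[-1,1]^U$ with mean zero and covariance $\Sigma$. Let $\gamma$ be centered Gaussian with covariance $\Sigma$. For $w\in R^U$ put

$$\mu_u(w)=e^{\beta w_u}\Big/\sum_{v}e^{\beta w_v},\qquad W_k=n^{-1/2}\sum_{i\le k}\xi_i,\qquad \eta=\beta n^{-1/2}.$$

The lemma compares expected products of these weights with a small *relative* error.

LEMMA 1. *Let $1\le\beta\le n^{1/2-a}$ with $a>0$ fixed, and let $\kappa=480\eta L$. If $q$ is a product of at most three of the $\mu_u$, then, uniformly in $w$ and $0\le k\le n$,*

$$\begin{aligned}Eq(w+W_k)&\le(1+O^*(\eta))\,Eq\big(w+[(1-\kappa)k/n]^{1/2}\gamma\big)+O(n^{-\infty}),\\ Eq(w+W_k)&\ge(1-O^*(\eta))\,Eq\big(w+[(1+\kappa)k/n]^{1/2}\gamma\big)-O(n^{-\infty}).\end{aligned}$$

*Proof.* Put $q_t(w)=Eq(w+t^{1/2}\gamma)$, and define $q_{tv}$ in the same way from $q\mu_v$. Then $q_t=\sum_vq_{tv}$. If $q=\prod_i\mu_{u_i}$, the derivative in the direction $\zeta$ is

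$$Dq_t[\zeta]=\beta\sum_v\Big(\sum_i(\zeta_{u_i}-\zeta_v)\Big)q_{tv}.\tag{1.5}$$

The logarithms of $q_t$ and $q_{tv}$ have Lipschitz constant $8\beta$. Each $\mu_u$ is log-concave, and integrating out variables preserves log-concavity [14], so each $q_{tv}$ is log-concave.

Fix $w$ and $t\ge1/n$, let $b_v=\nabla\log q_{tv}(w)$, and set

$$\mathcal I=\sum_vq_{tv}\,b_v^T\Sigma b_v,\qquad \mathcal D=\operatorname{tr}(\Sigma D^2q_t).$$

Log-concavity gives $\mathcal D\le\mathcal I$. Hence $2\mathcal I-\mathcal D\ge\max(\mathcal I,|\mathcal D|)$.

Write $\gamma=\Sigma^{1/2}N$ with $N$ standard normal. Then $y=(t\Sigma)^{1/2}b_v$ is the mean of $N$ under a law whose density with respect to the normal law is at most $1/q_{tv}$. Jensen's inequality gives $e^{y\cdot y}\le e^{y\cdot y/2}/q_{tv}$. Therefore

$$\mathcal I\le\frac2t\sum_vq_{tv}\log\frac1{q_{tv}}\le\frac{2L^2}t\,q_t+O(n^{-\infty}).\tag{1.6}$$

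Let $\epsilon=12\eta L$. Let $\zeta$ have mean zero and covariance $\lambda\Sigma/n$, where $\lambda\le2$, and suppose that $8\beta|\zeta|\le\epsilon$. For $0\le s\le1$ put $\varphi(s)=Eq_t(w+s\zeta)-q_t(w)$, and write

$$q_{tv}(w+s\zeta)=q_{tv}(w)(1+s\,b_v\cdot\zeta)+r_v.$$

By log-concavity $r_v\le q_{tv}(b_v\cdot\zeta)^2$, so $|r_v|\le2q_{tv}(b_v\cdot\zeta)^2-r_v$. Also $\sum_vEr_v=\varphi(s)$. Thus (1.5) yields

$$|\varphi'(s)-s\lambda\mathcal D/n|\le\epsilon\sum_vE|r_v|\le\epsilon\,(4\mathcal I/n+|\varphi(s)|).$$

It follows first that $\max|\varphi|\le6(2\mathcal I-\mathcal D)/n$, and then that

$$|\varphi(1)-\lambda\mathcal D/(2n)|\le10\epsilon(2\mathcal I-\mathcal D)/n.\tag{1.7}$$

This applies to $\zeta=n^{-1/2}\xi$. With a negligible additive error it also applies to $\zeta=(\lambda/n)^{1/2}\gamma$, because $|\gamma|\le L$ w.o.p. and $|r_v|\le2+8\beta|\zeta|$.

Subtract these two cases of (1.7), taking $\lambda=1\mp\kappa$ in the second. Since $\kappa=40\epsilon$, the terms in $\mathcal D$ cancel. Up to negligible errors we obtain

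$$q_{t+(1+\kappa)/n}(w)-\kappa\mathcal I/n\le Eq_t(w+n^{-1/2}\xi)\le q_{t+(1-\kappa)/n}(w)+\kappa\mathcal I/n.$$

By the Lipschitz property, $q_{t'}/q_t=1+O^*(\eta)$ whenever $0\le t\le t'\le t+2/n$. By (1.6), the relative error in the last display is therefore $O^*(\eta/(nt))$. Apply the display $k$ times, starting from $t=1/n$, and remove the initial $1/n$ by the Lipschitz property. This proves the lemma.

For the second result, let $\Lambda$ be either standard Brownian motion or one of the processes $\pm(N(t)-t)$, where $N$ is a Poisson process of rate one. Let $g(\lambda)$ be the expected supremum of $\Lambda$ up to an independent exponential time of mean $\lambda$. Then

$$g(\lambda)=\begin{cases}(\lambda/2)^{1/2}&\text{in the Brownian case,}\\ (\lambda/2)^{1/2}-\frac16+O(\min(1,\lambda^{-1/2}))&\text{in the Poisson cases.}\end{cases}\tag{1.8}$$

Indeed, in the absence of upward jumps the supremum is exponential [3, Chapter VII]. Its rate $\theta$ solves $\theta^2/2=1/\lambda$ for Brownian motion, and $\theta-1+e^{-\theta}=1/\lambda$ for $t-N(t)$. Time reversal and $E\Lambda(t)=0$ show that $\Lambda$ and $-\Lambda$ have the same $g$.

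LEMMA 2. *Let $1/n\le\lambda\le\lambda_0$, $1\le\lambda_0\le n^{-a}\ell$ and $\ell,K\le n$, with $a>0$ fixed. Put $p=K^2(\lambda_0/\ell)^{1/6}$. Consider $\Lambda$ on $K$ consecutive blocks of length $\ell$, conditioned to have given increments $z_k=O^*(\ell^{1/2})$ over the blocks. Let $T$ be an independent Poisson set of times with mean spacing $\lambda$. Then*

$$E[\sup\Lambda-\max_T\Lambda]=g(\lambda)+O^*(\lambda_0^{1/2}p).\tag{1.9}$$

*In the Poisson cases, moreover, uniformly in the integer $\nu\ne0$,*

$$E\exp(2\pi i\nu\sup\Lambda)\lesssim p.\tag{1.10}$$

(Here and later a maximum over an empty set is taken to be $0$. This case has negligible probability.)

*Proof.* The blocks are independent. In the Poisson cases the $k$th block contains $N_k=\ell\pm z_k$ independent uniform jump times. By [11], their centered counting process can be coupled with $N_k^{1/2}$ times a Brownian bridge so that the error exceeds $C\log N_k+x$ with probability at most $Ce^{-cx}$.

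So in all cases each block is w.o.p. within $O(L^2)$ of a Brownian bridge with increment $z_k$ and variance rate in $[1/2,2]$. By the reflection formula, the maximum of such a bridge has density $O^*(\ell^{-1/2})$. Also there is a number $\sigma\lesssim\lambda_0^{1/2}$ which w.o.p. bounds the oscillation of $\Lambda$ on every interval of length $\lambda_0L^2$, and hence on every gap of $T$.

Put $\theta=(\lambda_0/\ell)^{1/3}$. Let $\mathcal E$ be the event that all times at which $\Lambda\ge\sup\Lambda-10\sigma$ lie in a single block, farther than $2\theta\ell$ from its ends. If $\mathcal E$ fails, then either two block suprema are within $10\sigma$ of each other, or some block supremum is within $O^*((\theta\ell)^{1/2})$ of an end value. Hence $P(\mathcal E^c)\lesssim p$.

Consider one block, with time measured from its start. Let $t_0=0$, let $t_1<t_2<\cdots$ be the points of $T$, and put $J=\lfloor(1-\theta)\ell/\lambda\rfloor$. W.o.p.

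$$(1-2\theta)\ell\le t_{J-1}<t_J\le(1-\theta/2)\ell,$$

and we condition on the last inequality.

On $[t_{i-1},t_i]$ the path rises by $R_i$ to its supremum and then falls by $V_i$. For the unconditioned process, the rise with its duration is independent of the fall with its duration; this is the Wiener–Hopf factorization [3, Theorem VI.5]. Our conditioning multiplies the joint law of these $2J$ pairs by a density which depends only on $(t_J,\Lambda(t_J))$ and is at most $\exp O^*(1)$.

This has two consequences. First, permuting the $R_i$ does not change their joint law with the $V_i$. Second, w.o.p.

$$J^{-1}\sum_iR_i=g(\lambda)+O^*(\lambda_0^{1/2}J^{-1/2}),\tag{1.11}$$

by Bernstein's inequality, since the unconditioned $R_i/\lambda_0^{1/2}$ have uniformly exponential tails.

Let $M$ be the supremum of $\Lambda$ on $[0,t_J]$, and let $M'=\max_{0\le i<J}\Lambda(t_i)$. Relative to the starting value,

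$$M=\max_{1\le i\le J}\Big[R_i+\sum_{l<i}(R_l-V_l)\Big],\qquad M'=\max_{1\le i\le J}\sum_{l<i}(R_l-V_l).$$

Replacing $(R_1,\dots,R_J)$ by $(R_J,R_1,\dots,R_{J-1})$ turns $M$ into $M'+R_J$. Restoring the block index $k$, we get

$$E\max_kM_k=E\max_k(M_k'+R_{kJ}).$$

Let $k^*$ maximize $M'_k$. On $\mathcal E$ we have $\sup\Lambda=\max_kM_k$ and $\max_T\Lambda=M'_{k^*}$, and $M'_{k^*}$ exceeds the other $M_k'$ by at least $9\sigma$. Off $\mathcal E$ all the differences concerned are still at most $\sigma$. So the left side of (1.9) is $ER_{k^*J}+O^*(\sigma p)$.

Interchanging $R_{ki}$ and $R_{kJ}$ in every block changes each $M'_k$ by at most $\sigma$, and so preserves $k^*$ on $\mathcal E$. Therefore $ER_{k^*J}=ER_{k^*i}+O^*(\sigma p)$ for every $i$. Averaging over $i$ and using (1.11) gives (1.9).

For (1.10), move all jump times forward by $1/(2|\nu|)$, cyclically within their blocks. This preserves the law of $\Lambda$. On $\mathcal E$ it changes $\sup\Lambda$ by an integer $\pm1/(2|\nu|)$, and so reverses the sign of the exponential. This completes the proof.

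**2. Proof of Theorem 1.** We may take the marginals of $F$ to be uniform. Let $Q_x=\prod_j[0,x_j]$, and write $F(B)$ for the mass of a set $B$. Let $G(\phi)$, $\phi\in L^2(F)$, be the centered Gaussian process with the same covariances as the variables $\phi(X_1)$. We identify sets with their indicators and write $G(x)=G(Q_x)$. Put

$$Z_n=n^{1/2}(S_n-F),\qquad Y_n=\sup|Z_n|,\qquad Y_\infty=\sup|G|.$$

The d.f. of $Y_\infty$ is $H$. The pair $(Z,Y)$ will stand for either $(Z_n,Y_n)$ or $(G,Y_\infty)$.

*Until the end of Lemma 8 we replace $F$ by its conditional law on $[n^{-5},1-n^{-5}]^m$, rescaled to $I^m$.* The mass removed is $O(n^{-5})$, so the old and new $Y$ can be coupled to differ by $O(n^{-2})$ in mean. The new $F$ has marginal densities at most $2$, and

$$f\ge d^A/(2A),\qquad \partial_j\log f\lesssim[x_j(1-x_j)]^{-A}.\tag{2.1}$$

For small $\tau$, a rectangle with all sides at least $\tau$ therefore has mass at least $\tau^C$. On $I_\tau=[\tau,1-\tau]^m$ we have

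$$\tau^C\le\partial_jF\le2,\qquad\tau^C|x-y|\le F(Q_x\triangle Q_y)\le2m|x-y|,\tag{2.2}$$

and the last inequality holds on all of $I^m$.

We shall use three standard estimates. First, by Bernstein's inequality on a fine grid, or by chaining in the Gaussian case, w.o.p.

$$Z(R)\lesssim F(R)^{1/2}+n^{-1/2}\quad\text{for all rectangles }R.\tag{2.3}$$

For $G$ the last term may be replaced by $n^{-1}$.

Second, with $c_0=1/(21m)$, the two processes can be coupled so that w.o.p.

$$\sup|Z_n-G|\le n^{-c_0}.\tag{2.4}$$

In fact, by [19], a sum of independent centered vectors in $R^p$, each of Euclidean length at most $b$, can be coupled with its Gaussian counterpart to within $x$, outside an event of probability $Cp^{5/2}\exp(-x/(Cp^{5/2}b))$. Apply this on a grid of about $n^{1/10}$ points, and use (2.3) between grid points.

Third, $Y\ge1/L$ w.o.p. This follows from (2.4) and Kolmogorov's formula for a one-dimensional marginal of $G$.

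Choose a negative power $\tau_0$ of $L$ such that w.o.p. $|Z|\le1/(4L)$ outside

$$\mathcal X=\{x:\tau_0\le F(x)\le1-\tau_0\}.$$

Every coordinate of a point of $\mathcal X$ is at least $\tau_0/2$, and some coordinate is at most $1-\tau_0/(2m)$.

A *signed point* is a pair $u=(x,s)$ with $x\in\mathcal X$ and $s=\pm1$. Put $-u=(x,-s)$, $Z(u)=sZ(x)$, and

$$\xi_i(u)=s[1_{Q_x}(X_i)-F(x)],\qquad\mathcal N(\alpha)=\{u:Z(u)\ge Y-\alpha\}.$$

For $v=(y,s')$ let $\rho(u,v)=F(Q_x\triangle Q_y)^{1/2}$ if $s=s'$, and $\rho(u,v)=1$ otherwise. Both $Q_x\cap Q_y$ and the complement of $Q_x\cup Q_y$ have mass at least $L^{-C}$. Hence

$$\operatorname{Var}[\xi(u)-\xi(v)]\le\rho(u,v)^2\lesssim\operatorname{Var}[\xi(u)-\xi(v)].\tag{2.5}$$

From now on $U$ is a set of at most $n^C$ signed points. The symbol $\langle\cdot\rangle_w$ denotes the average over independent points of $U$, each chosen with the probabilities $\mu_u(w)$. We first show that two such points are usually close.

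LEMMA 3. *Let $\beta$ be as in Lemma 1. Let $w=W_k+\sigma G$, with independent summands and $1/4\le k/n+\sigma^2\le2$. Then $\beta E\langle\rho(u,v)\rangle_w\lesssim1$.*

*Proof.* By Lemma 1, applied to $q=\mu_u\mu_v$, we may assume that $k=0$ and $1/5\le\sigma^2\le2$. For any functions $\phi_u$, Gaussian integration by parts gives

$$\frac{\beta\sigma}2E\big\langle\operatorname{Cov}(\phi_u-\phi_v,\ \xi(u)-\xi(v))\big\rangle=E\langle G(\phi_u)\rangle\lesssim\max_u\|\phi_u\|_2.\tag{2.6}$$

Taking $\phi_u=\xi(u)$ and using (2.5), we get $\beta E\langle\rho^2\rangle\lesssim1$.

Next take $\phi_u=sV_x$, where

$$V_x(\omega)=1_{Q_x}(\omega)\sum_j\big(F\{\omega'\in Q_x:\omega'_j>\omega_j\}+\beta^{-2}\big)^{-1/2}.$$

We have $\int V_x\,dF\le2m$ and $\|V_x\|_2^2\le m^2\log(1+\beta^2)$.

Suppose that $u$ and $v$ have the same sign. If $\omega\in Q_x\setminus Q_y$, then $\omega_j>y_j$ for some $j$, and the corresponding set in the definition of $V_x$ lies in $Q_x\setminus Q_y$. Thus $V_x(\omega)\ge1/(\rho+\beta^{-1})$, while $V_y(\omega)=0$. The covariance in (2.6) is therefore at least $\rho-\beta^{-1}-2m\rho^2$.

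For opposite signs the covariance is $O^*(1)$ and $\rho=1$. In both cases, then, $\rho$ is at most the covariance plus $\beta^{-1}+O^*(\rho^2)$. The lemma follows from (2.6).

We next show that the points where $Z$ is nearly maximal usually form one small cluster, away from the boundary.

LEMMA 4. *There are $c_1,C_1>0$, depending only on $m$ and $A$, with the following property. Let $\tau=n^{-b}$ with $0<b\le c_0$ fixed, and let $n^{-1/2}/\tau\le\alpha\le\tau$. Outside an event of probability $O^*(\tau^{c_1})$, the points of $\mathcal N(\alpha)$ lie in $I_\tau$ and within $\alpha^2\tau^{-C_1}$ of one another.*

*Proof.* For the first assertion it suffices, by (2.4), to treat the set $\mathcal N(3\tau)$ of $G$. Only the faces $x_j=1$ are in question. Put $\tau_i=\tau^{\epsilon^{m+1-i}}$ for $1\le i\le m+1$, where $\epsilon=\epsilon(m,A)$ is small.

Suppose that a point of $\mathcal N(3\tau)$ has a coordinate exceeding $1-\tau$. For some $i\le m$, none of the numbers $1-x_j$ lies in $[\tau_{i+1},\tau_i)$. Put $t=\tau_i$, and move to $1$ all the coordinates with $1-x_j<\tau_{i+1}$. By (2.3) we obtain, for some nonempty set $J$ of indices,

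$$\sup_\Pi|G|\ge Y-O^*(\tau_{i+1}^{1/2}),\qquad\Pi=\{x:x_j=1\ (j\in J),\ t\le x_j\le1-t\ (j\notin J)\}.\tag{2.7}$$

We bound the probability of (2.7) for fixed $i$ and $J$, say with $1\in J$.

Let $\pi(\omega)$ consist of the coordinates $\omega_j$, $j\notin J$, each truncated to $[t/2,1-t/2]$. By (2.1), moving those which lie strictly inside this interval by at most $t^{A+1}$ changes $f$ by a bounded factor. So conditional probabilities for $\omega_1$ given $\pi$ are comparable to conditional probabilities given a rectangle with sides at least $t^{A+1}$. Hence $F(\omega_1>1-\theta\mid\pi)\le\theta t^{-C}$. Choose a power $\theta$ of $t$ which makes this at most $t^2$.

For $x\in\Pi$ and $0\le z\le\theta$ put

$$B_{xz}=Q_x\cap\{\omega_1>1-z\},\qquad\psi_{xz}=F(B_{xz}\mid\pi),\qquad p_x=F(B_{x\theta})\ge t^C.$$

Then $\|\psi_{xz}\|_2^2\le t^2p_x$. Moreover $(x,z)\mapsto\psi_{xz}$ is Hölder continuous of order $1/2$ in $L^2(F)$. So w.o.p. $G(\psi_{xz})\lesssim tp_x^{1/2}$ for all $x$ and $z$.

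Now $G(\phi)$ is the sum of the independent processes $G(E[\phi\mid\pi])$ and $G(\phi-E[\phi\mid\pi])$. The first determines $G$ on $\Pi$, and hence a maximizer $(x,s)$ of $sG(x)$ there. Replace the first process by an independent copy. This gives a copy $G'$ of $G$ which is independent of $(x,s)$.

Since $s[G(x)-G(B_{xz})]\le Y$, the event (2.7) implies w.o.p. that

$$\sup_{z\le\theta}[-sG'(B_{xz})]\lesssim\tau_{i+1}^{1/2}+tp_x^{1/2}.$$

Given $(x,s)$, the left side is the maximum of a standard Brownian bridge over $[0,p_x]$. So the probability is $O^*(\tau_{i+1}^{1/2}t^{-C}+t)$. For small $\epsilon$ this is $O^*(\tau_1)$. The first assertion follows with $c_1=\epsilon^m$.

For the second assertion, let $U$ be a maximal set of signed points in $I_\tau$ at mutual $\rho$-distances at least $\alpha$. Take $\beta=1/(\alpha L^C)$ and $w=Z$. If $\mathcal N(\alpha)$ lies in $I_\tau$, then by (2.3) each of its points is within $\rho$-distance $\alpha$ of a point of $U$ whose weight is at least $e^{-1}\max_u\mu_u$.

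By Lemma 3, $\langle\rho\rangle\le\alpha/\tau$ outside an event of probability $O^*(\tau)$. In that case some $\rho$-ball of radius $2\alpha/\tau$ has weight at least $1/2$. By (2.2) it contains at most $\tau^{-C}$ points of $U$, so $\max_u\mu_u\ge\tau^C$. Since $\rho(u,v)\le\langle\rho\rangle/(\mu_u\mu_v)$, the $\rho$-diameter of $\mathcal N(\alpha)$ is at most $\alpha\tau^{-C}$. Another use of (2.2) finishes the proof.

We now fix exponents $0<a_1<\dots<a_5$. The number $a_5$ and each ratio $a_i/a_{i+1}$ are to be sufficiently small in terms of $m$ and $A$. Put

$$\beta=n^{1/2-a_1},\qquad\tau'=n^{-a_2},\qquad\delta=n^{-1+a_3},\qquad\tau=n^{-a_4},$$

so that $\eta=n^{-a_1}$. Call a function $h$ *admissible* if its derivatives of orders $1,\dots,k_0$ are bounded by $1$, where $k_0=\lceil3/a_1\rceil$. Define the smoothed maximum

$$M(w)=\beta^{-1}\log\sum_{u\in U}e^{\beta w_u}.$$

The next lemma is where the two-sidedness of $D_n$ is essential.

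LEMMA 5. *If $U=-U$ and $h$ is admissible, then*

$$Eh(M(Z_n))-Eh(M(G))\lesssim n^{-1/2}\eta.$$

*Proof.* Put $\Phi=h\circ M$, $\sigma_k^2=(n-1-k)/n$ and $w_k=W_k+\sigma_kG$. The difference equals

$$\sum_{k=0}^{n-1}\big[E\Phi(w_k+n^{-1/2}\xi)-E\Phi(w_k+n^{-1/2}G')\big],$$

where $\xi$ and the copy $G'$ of $G$ are independent of $w_k$.

The $j$th derivative of $M$ in the direction $\zeta$ is $\beta^{j-1}$ times the $j$th cumulant of $\zeta(u)$ under the weights $\mu_u$. Hence

$$D^j\Phi(w)[\zeta^j]=\sum_{i=1}^jh^{(i)}(M(w))\,\big\langle\beta^{j-i}p_{ij}(\zeta(u_1),\dots,\zeta(u_j))\big\rangle_w.\tag{2.8}$$

Here the $p_{ij}$ are fixed homogeneous polynomials of degree $j$. For $j\ge2$, $p_{1j}$ vanishes when all its arguments are equal. In particular (2.8) is $O(\beta^{j-1}|\zeta|^j)$.

The term $k=n-1$ of the sum is therefore $O^*(\beta/n)=O^*(n^{-1/2}\eta)$. Expand each other term by Taylor's formula. The remainder of order $k_0$ is $O^*(\eta^{k_0})=O^*(n^{-3})$, and the terms of order at most two cancel.

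Consider the term of order $j+1\ge3$, with $\zeta=\xi$ or $\zeta=G'$. Project $\beta^{j-i}p_{ij}(\zeta(u_1),\dots,\zeta(u_j))$ in $L^2$ onto the span of the coordinates of $\zeta$, and substitute $G$ for $\zeta$ in the resulting linear form. This gives a normal variable $\gamma^i_{u_1\dots u_j}$. By (2.5) its standard deviation is at most

$$C\beta^{j-2}\Big(1+\beta\sum_l\rho(u_1,u_l)\Big).$$

Differentiate (2.8) once more and integrate by parts in $G$. We obtain

$$ED^{j+1}\Phi(w_k)[\zeta^{j+1}]=\sigma_k^{-1}\sum_iE\big[h^{(i)}(M(w_k))\langle\gamma^i_{u_1\dots u_j}\rangle_{w_k}\big].\tag{2.9}$$

W.o.p. all these normal variables are at most $L$ times their standard deviations. So by Lemma 3, (2.9) is $O^*(\beta^{j-2}/\sigma_k)$. Since $\sum_{k\le n-2}\sigma_k^{-1}\le2n$, the terms of order $j+1$ contribute $O^*(n^{-1/2}\eta^{j-2})$ in all. This suffices for $j\ge3$.

For $j=2$ the term with $\zeta=G'$ vanishes. It remains to show that

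$$E\big[\psi(M(w_k))\langle\gamma_{uv}\rangle_{w_k}\big]\lesssim\eta.\tag{2.10}$$

Here $\psi$ is the positive or negative part of $h'$ or $h''$. The variable $\gamma_{uv}$ has standard deviation $O(1+\beta\rho(u,v))$, and $\gamma_{-u,-v}=\gamma_{uv}$ because $p_{i2}$ is even.

Write $\sigma=\sigma_k$, and let $\gamma_{uv}^\pm$ be the positive and negative parts of $\gamma_{uv}$. For $W$ independent of $G$ put

$$\Theta^\pm(W)=E\big[\psi(M(W+\sigma G))\langle\gamma^\pm_{uv}\rangle_{W+\sigma G}\big].$$

By Lemma 3 this is $O^*(1)$ for each $W$ used below.

Adjoin to $U$ an index $0$, with $\xi(0)=0$ and with the value $r$ as the corresponding coordinate of $w$. Call the new weights $\mu^r$. With $\chi=1/(1+e^{\beta(M-r)})$ we have $\mu_0^r=\chi$ and $\mu^r_u=(1-\chi)\mu_u$. As a function of $r$, $2\beta\chi(1-\chi)^2$ is a probability density under which $|r-M|$ has mean $O(1/\beta)$. Since $1/\beta\le\eta$,

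$$\psi(M)\mu_u\mu_v=2\beta\int\psi(r)\mu_0^r\mu_u^r\mu_v^r\,dr+O(\eta\mu_u\mu_v).$$

The range $|r|>n$ contributes a negligible amount. Apply Lemma 1 to the integrand, conditionally on $G$. With $t_\pm=(1\pm\kappa)k/n$, this gives

$$\Theta^\pm(t_+^{1/2}G')-O^*(\eta)\le\Theta^\pm(W_k)\le\Theta^\pm(t_-^{1/2}G')+O^*(\eta).\tag{2.11}$$

The substitution $(G,G',u,v)\to(-G,-G',-u,-v)$ shows that $\Theta^+(t^{1/2}G')=\Theta^-(t^{1/2}G')$. We claim that this common value varies by $O^*(\eta)$ on $[t_-,t_+]$.

Put $\varsigma^2=t+\sigma^2$, and write $t^{1/2}G'+\sigma G=\varsigma G_1$ and $G=(\sigma G_1+t^{1/2}G_2)/\varsigma$. Here $G_1,G_2$ are independent copies of $G$, which we hold fixed as $t$ varies. The coefficients move by $O(\kappa)$. Thus w.o.p. $\psi(M)$ moves by $O^*(\eta)$, and $\gamma_{uv}^\pm$ moves by $O^*(\eta(1+\beta\rho))$. Finally,

$$\varsigma\,\partial_\varsigma\mu_u(\varsigma G_1)=\mu_u\Big(\log\mu_u-\sum_v\mu_v\log\mu_v\Big)=O^*(\mu_u)+O(n^{-\infty}).$$

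The claim now follows from Lemma 3. Together with (2.11) it gives (2.10), and the lemma is proved.

Let $T_1,\dots,T_m$ be Poisson sets in $[0,1]$ with mean spacing $\delta$, independent of each other and of $Z$. Put $T=\prod_jT_j$ and $Y^T=\max_{T\cap\mathcal X}|Z|$. By (2.3), w.o.p.

$$0\le n^{1/2}(Y-Y^T)\lesssim n^{a_3/2}.\tag{2.12}$$

On this grid the smoothing can be removed.

LEMMA 6. *For admissible $h$, we have $Eh(Y_n^T)-Eh(Y_\infty^T)\lesssim n^{-1/2}\eta$.*

*Proof.* Let $U$ consist of all signed points over $T\cap\mathcal X$. By Lemma 5, applied conditionally on $T$, it suffices to show that $E|M(Z)-Y^T|\lesssim n^{-1/2}\eta$. We have

$$0\le\beta(M(Z)-Y^T)=-\log\max_u\mu_u\lesssim1-\max_u\mu_u\le\langle1_{u\ne v}\rangle.$$

So we need $E\langle1_{u\ne v}\rangle\lesssim\eta^2$.

By (2.12), w.o.p. all but a negligible part of the weight lies on $\mathcal N(\tau')$. By Lemma 4, the expected weight outside $I_{\tau'}$ is therefore $O^*(n^{-c_1a_2})$.

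Put $\delta'=n^{-1+a_3/2}$. Call $u=(x,s)$ *crowded* if some $x_j$ is within $\delta'$ of another point $t$ of $T_j$. Deleting $t$ from $T_j$ can only increase $\mu_u$. For a Poisson set we have Mecke's identity

$$E\sum_{t\in T_j}\varphi(t,T_j\setminus\{t\})=\delta^{-1}\int_0^1E\varphi(t,T_j)\,dt.$$

It shows that the expected weight of the crowded points is at most $2m\delta'/\delta=2mn^{-a_3/2}$.

Two distinct points of $U$ which lie in $I_{\tau'}$ and are not crowded have $\rho^2\ge n^{-Ca_2}\delta'$, by (2.2). By Lemma 3 such pairs have expected weight $O^*(n^{a_1+Ca_2-a_3/4})$. All three bounds are $O^*(\eta^2)$, as required.

We can now compute the correction. The same local description of $Z$ controls the characteristic function near the multiples of $2\pi n^{1/2}$, where the fact that $nS_n$ is integer valued could cause trouble.

LEMMA 7. *For admissible $h$,*

$$Eh(Y_n)=Eh(Y_\infty)-\frac m{6n^{1/2}}Eh'(Y_\infty)+O^*(n^{-1/2}\eta).\tag{2.13}$$

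*For integers $\nu$ with $1\le|\nu|\le n^{a_1}$, and for $|t|\le n^{a_1}$,*

$$E\exp\{i(2\pi\nu n^{1/2}+t)Y_n\}\lesssim\eta.\tag{2.14}$$

*Proof.* Cut $[\tau/2,1-\tau/2]$ into equal short intervals of length $\Delta\sim n^{-1+a_5}$. Together with the two end intervals they divide $I^m$ into cells, whose vertices we call the lattice. Let $\bar F$ be the law obtained from $F$ by redrawing each coordinate which falls in a short interval, uniformly in that interval.

By (2.1), $\bar f/f=1+O^*(\Delta\tau^{-A})$ and $\sup|\bar F-F|\lesssim\Delta^2\tau^{-A}$. Hence $Z$ can be coupled with the corresponding process $\bar Z$ for $\bar F$ so that

$$n^{1/2}\sup|Z-\bar Z|\le n^{-1/3}\tag{2.15}$$

outside an event of probability $n^{-1/3}$. For the samples, this holds because their Hellinger distance is $O^*(n^{1/2}\Delta\tau^{-A})$. For the Gaussian processes, integrate $f^{1/2}$ and $\bar f^{1/2}$ against the same white noise.

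Let $\mathcal G$ be the $\sigma$-field generated by the lattice values of $\bar Z$. Let $(x^0,s)$ maximize $s\bar Z(x)$ on the lattice, and call the maximum $Y^0$. Put $\alpha=\Delta^{1/2}L^C$ and $K=\lceil\tau^{-C_1-1}\rceil$. Let $B$ be the cube with center $x^0$ and side $2K\Delta$, and let $y$ be its lowest corner.

In the rest of the proof we discard events of probability $O^*(n^{-a_3})$. By (2.3), (2.15) and Lemma 4 we may assume that $(x^0,s)\in\mathcal N(\alpha)$, that $\mathcal N(\alpha)$ lies in $B\cap I_\tau$, and that $sZ\ge1/(2L)$ on $B$. Then

$$Y=\sup_BsZ,\qquad Y^T=\max_{B\cap T}sZ.$$

We show that $Z$ is nearly additive on $B$. With $e_j$ the $j$th unit vector, put

$$\Lambda_j(x_j)=sn^{1/2}\big[\bar Z(y+(x_j-y_j)e_j)-\bar Z(y)\big].$$

For $x\in B$, the set $Q_x\setminus Q_y$ is the disjoint union of the $m$ strips appearing here and fewer than $2^m$ further rectangles. These rectangles lie in the set $R$ of points which are within $K\Delta$ of $x^0$ in at least two coordinates.

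By (2.1), the conditional density of one coordinate given the others is $O^*(\tau^{-A})$ on $[\tau/2,1-\tau/2]$. So $F(R)\le n^{-7/4}$, and this remains true with $2K$ in place of $K$. In the Gaussian case, (2.3) shows that the further rectangles contribute $O(n^{-1/3})$ to $n^{1/2}Z$. In the empiric case the same is true if $R$ contains no observation.

To check this last condition, let $x^{(i)}$ be a lattice maximizer of $|Z_n-n^{-1/2}\xi_i|$. It is independent of $X_i$. W.o.p. it is the location of a point of $\mathcal N(\alpha)$, and so lies in $B\cap I_\tau$. If $X_i\in R$, then $X_i$ is within $2K\Delta$ of $x^{(i)}\in I_\tau$ in two coordinates. The probability that this happens for some $i$ is at most $n^{-3/4}$.

We may therefore assume that $sn^{1/2}[Z(x)-\bar Z(y)]=\sum_j\Lambda_j(x_j)+O(n^{-1/3})$ on $B$. Since $B$ and $B\cap T$ are product sets,

$$\begin{aligned}n^{1/2}Y&=sn^{1/2}\bar Z(y)+\sum_j\sup\Lambda_j+O(n^{-1/3}),\\ n^{1/2}(Y-Y^T)&=\sum_j\big(\sup\Lambda_j-\max_{T_j}\Lambda_j\big)+O(n^{-1/3}).\end{aligned}\tag{2.16}$$

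Condition on $\mathcal G$, with $x^0\in I_\tau$. The $m$ full strips are disjoint unions of cells, so the $\Lambda_j$ are independent. The $j$th strip consists of $2K$ pieces of width $\Delta$. In the empiric case, the $j$th coordinates of the observations in each piece are independent and uniform. In the Gaussian case, $\Lambda_j$ is made of independent Brownian bridges.

The second derivatives of $F$ are $O^*(\tau^{-A})$ on $I_{\tau/2}$. So each piece has mass $\Delta\,\partial_jF(x^0)+O^*(K\Delta^2\tau^{-A})$. After a linear change of time and an alteration of size $O(n^{-1/3})$, $\Lambda_j$ is thus the conditioned process of Lemma 2, with $2K$ blocks and

$$\ell=n\Delta\,\partial_jF(x^0),\qquad\lambda=\lambda_j=n\delta\,\partial_jF(x^0),\qquad\lambda_0=2n^{a_3}.$$

The hypothesis on the increments holds w.o.p. by (2.3) for $\bar Z$. By (2.2) and the choice of exponents, $p\le n^{-a_3}$.

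Since $Y=Y^0+O(\alpha)$ and $Y^0$ is $\mathcal G$-measurable, (2.14) follows from (1.10) and the first line of (2.16).

Both sides of the second line of (2.16) are w.o.p. $O^*(n^{a_3/2})$. So the discarded events contribute $O^*(n^{-a_3/2})$ to their means, and (1.9) gives

$$n^{1/2}E[h(Y)-h(Y^T)]=\sum_jE[h'(Y^0)g(\lambda_j)]+O^*(n^{-a_3/2}),\tag{2.17}$$

where we set $\lambda_j=0$ if $x^0\notin I_\tau$. By Lemma 4 with $\tau'$, and by (2.2),

$$E\min(1,\lambda_j^{-1/2})\lesssim n^{-c_1a_2}+n^{Ca_2-a_3/2}\lesssim\eta.$$

So, with error $O^*(\eta)$, (1.8) allows us to replace $g(\lambda_j)$ by $(\lambda_j/2)^{1/2}$ in the Gaussian case and by $(\lambda_j/2)^{1/2}-1/6$ in the empiric case.

Finally, couple the two cases by (2.4). Both values of $Y^0$ are within $3n^{-c_0}$ of $Y_\infty$, and both pairs $(x^0,s)$ belong to the set $\mathcal N(3n^{-c_0})$ of $G$. By Lemma 4 with $\tau$, we may assume that the two points $x^0$ lie in $I_\tau$ and within $n^{-c_0}$ of each other. The two values of $E[h'(Y^0)\lambda_j^{1/2}]$ therefore differ by $O^*(n^{-a_3/2})$. Subtracting the two cases of (2.17) and using Lemma 6, we obtain (2.13).

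The remaining frequencies are treated by finding a change in the sample which raises $nD_n$ by exactly one.

LEMMA 8. *Fix any $a_0>0$. Then $Ee^{itY_\infty}=O(1/n)$ uniformly for $|t|\ge n^{a_0}$. Also $Ee^{itY_n}=O(1/n)$ uniformly for $t$ at distance at least $n^{a_0}$ from all integer multiples of $2\pi n^{1/2}$.*

*Proof.* Divide $I^m$ into cubes of side $\theta=1/\lceil n^b\rceil$, where $b>0$ is small in terms of $a_0$, $m$ and $A$. We first show that near-maxima occur in only a bounded number of them.

Let $B_1,\dots,B_J$ be such cubes, all meeting $\mathcal X$ and no two touching. Choose smooth product functions $v_i$, equal to $1$ on $B_i$ and to $0$ outside its $\theta/2$-neighborhood. They vanish on the faces $x_j=0$ and at $(1,\dots,1)$. Put $\phi_i=f^{-1}\partial_1\cdots\partial_mv_i$.

The $\phi_i$ have mean zero and disjoint supports in $I_{\theta/2}$. We can arrange that $\|\phi_i\|_2\le\theta^{-C_2}$, with $C_2=C_2(m,A)$. Moreover $\operatorname{Cov}(G(x),G(\phi_i))=v_i(x)$. Hence, given the process

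$$G-\sum_iv_iG(\phi_i)/\|\phi_i\|_2^2,$$

and for any signs $s_i$, the variables $\sup_{B_i}s_iG$ are independent and normal, with standard deviations at least $\theta^{C_2}$.

Put $\alpha=\theta^{C_2+m+1}$. The probability that these $J$ suprema are within $4\alpha$ of one another, for some choice of cubes and signs, is at most

$$(2\theta^{-m})^J(4\theta^{m+1})^{J-1}.$$

This is $O(1/n)$ for a large fixed $J$. Using (2.4), we conclude for both processes that, outside an event of probability $O(1/n)$, $\mathcal N(2\alpha)$ is covered by $J$ cubes of side $3\theta$ with vertices on the $\theta$-grid.

Write $Z=Z'+Z''$ with independent summands. In the empiric case $Z''$ is the contribution of the last $\lceil n\alpha^4\rceil$ observations. In the Gaussian case it is $\alpha^2$ times a copy of $G$. W.o.p. $\sup|Z''|\lesssim\alpha^2$. Let $\mathcal N'$ be the set of signed points at which $Z'$ is within $\alpha$ of $\sup|Z'|$. Then w.o.p.

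$$\mathcal N'\subset\mathcal N(2\alpha),\qquad Y=\sup_{\mathcal N'}Z.$$

Condition on $Z'$. We may assume that $\mathcal N'$ is nonempty and is covered as above. By (2.3), we may also assume that it has no two points of opposite sign within distance $3J\theta$.

On each axis, call an open interval of the $\theta$-grid a *gap* if it misses the projection of $\mathcal N'$. Call a product of components of the complements of the gaps a *room*. Label each room by $k=(k_1,\dots,k_m)$, where $k_j$ is the number of gaps below it on the $j$th axis. The rooms cover $\mathcal N'$ and have diameter at most $3J\theta$. At most $4^mJ$ of them meet $\mathcal N'$.

Let $v(k)$ be the common sign of the points of $\mathcal N'$ in room $k$, or $0$ if there are none. Since these points lie in $\mathcal X$, $v$ vanishes when some $k_j=0$, and also on the room containing $(1,\dots,1)$.

For $k$ with all $k_j\ge1$, let $E_k$ be the product of the $k_j$th gaps, and let $c_k$ be the mixed backward difference of $v$ at $k$ in all $m$ variables. The $c_k$ are integers with $\sum|c_k|=O(1)$, and $F(E_k)\ge\theta^C$. For $(x,s)\in\mathcal N'$, each $E_k$ is either contained in $Q_x$ or disjoint from it. By telescoping,

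$$\sum_{k:\,E_k\subset Q_x}c_k=s,\qquad\sum_kc_k=0.\tag{2.18}$$

In the Gaussian case put $\phi=\sum_kc_k1_{E_k}/F(E_k)$. By (2.18), $\operatorname{Cov}(G(u),G(\phi))=1$ for all $u\in\mathcal N'$. So $\sup_{\mathcal N'}Z$ has an independent normal summand with standard deviation $\alpha^2/\|\phi\|_2\ge\theta^C$. For small $b$ this proves the first assertion.

In the empiric case keep only the cubes $E_k$ with $c_k\ne0$. Condition also on those observations of $Z''$ which fall outside these cubes. The counts $N=(N_k)$ of the others are multinomial, and w.o.p. all their means are at least $n\theta^C$. The quantity $n^{1/2}\sup_{\mathcal N'}Z$ is a function $\Psi(N)$, defined by the same formula for all integer vectors. By (2.18),

$$\Psi(N+c)=\Psi(N)+1.$$

Consider a multinomial law with cell probabilities $p_k$ and all means at least $\nu$. Transferring one unit from cell $k$ to cell $k'$ multiplies its point probabilities by $N_kp_{k'}/[(N_{k'}+1)p_k]$, and so moves the law by $O(\nu^{-1/2})$ in total variation. Translation by $c$ consists of boundedly many such transfers.

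For any fixed $l$, the law of $N$ is a convolution of $l$ multinomial laws with nearly equal numbers of trials. Its $l$th difference in the direction $c$ therefore has total variation $O((n\theta^C)^{-l/2})$. Summation by parts gives

$$|1-e^{itn^{-1/2}}|^l\,\big|Ee^{itn^{-1/2}\Psi(N)}\big|=O\big((n\theta^C)^{-l/2}\big).$$

For the values of $t$ in question, $|1-e^{itn^{-1/2}}|\ge\frac12n^{a_0-1/2}$. Taking $b$ small and then $l$ large proves the second assertion.

*Proof of Theorem 1.* We return to the original $F$. Let $\chi_n$ and $\chi$ be the characteristic functions of $Y_n$ and $Y_\infty$. They differ by $O(|t|n^{-2})$ from those treated in Lemmas 7 and 8.

By Lemma 8, $\chi(t)=O(1/n)$ for $n^{a_0}\le|t|\le n$. Since $a_0$ is arbitrary and $\chi$ does not depend on $n$, $\chi$ decreases faster than any power of $|t|$. So $H$ has bounded derivatives of all orders.

Now take $a_0=a_1/(2k_0)$. By Esseen's smoothing inequality, the error in (1.4) is at most a constant times

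$$n^{-1/2-a_0}+\int_{|t|\le n^{1/2+a_0}}\Big|\chi_n(t)-\chi(t)e^{-imt/(6n^{1/2})}\Big|\,\frac{dt}{|t|}.$$

For $|t|\le n^{a_0}$, apply (2.13) to $\cos tx$ and $\sin tx$, each divided by $|t|+|t|^{k_0}$. This range contributes $O^*(n^{-1/2-a_1+k_0a_0})=O^*(n^{-1/2-a_1/2})$.

By (2.14), the interval of radius $n^{a_0}$ about $2\pi\nu n^{1/2}$, $\nu\ne0$, contributes $O^*(n^{-1/2+a_0-a_1}/|\nu|)$. The sum over $\nu$ is $O^*(n^{-1/2+a_0-a_1})$.

By Lemma 8, all other $t$ contribute $O^*(1/n)$. Hence (1.4) holds with $c=a_0$.
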